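# Mean-Field Inference for Discrete Random Fields Is Inherently Sequential

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field inference can update one variable at a time, which is reliable but slow, or all variables at once, which calls for damping. The known guarantees for damped parallel schemes deteriorate polynomially with the strength of the repulsive potentials. The guarantee for sequential sweeps does not.

We show that no parallel algorithm can close this gap. Unless $\mathsf{EXP}=\mathsf{PSPACE}$, no algorithm of polylogarithmic depth finds a point that one more mean-field update would move by at most 1% on average. This holds for binary pairwise fields with a strongly convex free energy, on which thirty sequential sweeps succeed. The point may have any free energy, and its errors may be distributed among the variables in any way.

We also show that strong potentials alone are not the obstacle. Given a labeling that nearly minimizes the individual potentials, a simple parallel update succeeds in a number of rounds that is polylogarithmic in their strength, for any fixed order.

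## 1. Introduction

Segmentation, inpainting and detection are routinely posed as inference in a discrete random field, with one variable per pixel or location. Exact inference is out of reach at this scale. The mean-field method replaces the posterior by a product distribution, which it fits by minimizing a free energy.

Updating the factors one at a time always decreases the free energy, but a pass over $N$ variables takes $N$ consecutive steps. Simultaneous updates suit parallel hardware, but they can oscillate. Krähenbühl and Koltun [16] obtained convergent parallel updates for concave pairwise energies. Baqué, Bagautdinov, Fleuret and Fua [4] removed this restriction by damping the natural parameters. Their step size is below $1/(1+L)$, where $L$ bounds the curvature of the energy and can grow linearly with $N$ in a dense repulsive field. They also proposed adaptive steps and momentum to recover the lost speed.

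This leaves open whether the loss is necessary. When a few sweeps solve a problem, can some parallel algorithm solve it in a few rounds? Such an algorithm might use momentum, Newton steps or a learned update, and it might leave a small fraction of the variables unconverged.

We answer this question negatively, under a standard complexity assumption. There are three results.

- We turn any Boolean circuit into a binary pairwise field in which *every* point that satisfies the mean-field equations with average error at most $1/100$ reveals the output of the circuit (Theorem 1). A fast parallel mean-field algorithm would therefore parallelize every polynomial-time computation.
- These fields are easy sequentially. Their free energy is strongly convex, and thirty sweeps reach the same accuracy (Proposition 7).
- We give a parallel update whose number of rounds is polynomial in the frustration of the initial labeling and polylogarithmic in the strength of the potentials (Theorem 6). It handles multi-label and higher-order fields.

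Section 3 gives the constructions and Section 4 compares the resulting guarantees. Complete proofs are in the supplementary material that follows Section 5.

## 2. Background and Related Work

We first fix the model and the measure of accuracy. We then review the known guarantees and lower bounds.

### 2.1. Discrete Random Fields

Let $X=(X_1,\dots,X_N)$, where each variable has $K\ge2$ labels. A field of order $k$ is a distribution
$$P(X)\propto e^{-E(X)},\qquad E(X)=\sum_c\psi_c(X_c),$$
in which every clique $c$ contains at most $k$ variables.

Our hard instances have labels $\pm1$ and energy
$$E(X)=\sum_{i<j}\langle a_i,a_j\rangle X_iX_j-\sum_i b_iX_i,\qquad \|a_i\|_2\le\tfrac12, \tag{1}$$
with rational vectors $a_i$ and rational numbers $b_i$. We call them *Gram fields*. Their coupling matrix $J$ is a positive semidefinite matrix with its diagonal removed, so $-\frac14I\preceq J\preceq\frac N4I$.

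### 2.2. Mean-Field Inference

For a product distribution $q=(q_1,\dots,q_N)$, the free energy is
$$\mathcal F(q)=\mathcal E(q)+\sum_{i,l}q_{i,l}\log q_{i,l},\qquad 
\mathcal E(q)=\sum_c\sum_{X_c}\psi_c(X_c)\prod_{i\in c}q_{i,X_i}.$$
With the other factors fixed, the best choice of $q_i$ is
$$q^\star_{i,l}\propto e^{-\theta^\star_{i,l}},\qquad \theta^\star_{i,l}=\partial\mathcal E/\partial q_{i,l}.$$
The mean-field equations are $q=q^\star$. We measure their violation by the *residual*
$$\rho(q)=\frac1N\sum_i\|q_i-q_i^\star\|_{\rm TV}.$$
Let $\kappa_i=\mathrm{KL}(q_i\|q_i^\star)$. The inequalities of Pinsker and Jensen give
$$\rho(q)^2\le\frac1{2N}\sum_i\kappa_i. \tag{2}$$
Asking for $\rho\le\delta$ is a weak requirement. It does not constrain $\mathcal F$, and it allows $\delta N$ variables to be entirely wrong.

For a Gram field we use the means $m_i=q_{i,+}-q_{i,-}$. Then
$$m_i^\star=\tanh\Big(b_i-\sum_{j\ne i}J_{ij}m_j\Big),\qquad \rho(m)=\frac1{2N}\sum_i|m_i-m_i^\star|.$$

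#### 2.2.1. Sweep Mean-Field Inference

We call `SWEEP` the method that repeatedly picks $i$ uniformly at random and replaces $q_i$ by $q_i^\star$. A sweep consists of $N$ such updates. Updating variable $i$ lowers $\mathcal F$ by exactly $\kappa_i$.

Let $\Delta$ be the initial value of $\mathcal F-\min\mathcal F$. By (2), a random iterate of the first $S$ sweeps satisfies $\mathbf E\rho^2\le\Delta/(2SN)$. When $\Delta=O(N)$, a constant number of sweeps thus reaches any constant residual, however strong the potentials are.

#### 2.2.2. Parallel Mean-Field Inference

**Damping.** Baqué et al. [4] proved convergence when the natural parameters are sufficiently damped. For damping of the mean parameters, Lê-Huu and Alahari [18, Theorem 1] showed that $\sum_i\kappa_i=O((1+L)\Delta/t)$ at one of the first $t$ iterates. This is a factor $1+L$ worse than the bound for sweeps. Recent work studies the stability and contraction of particular coordinate schemes [8, 22].

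**Concave potentials.** If the energy is concave, no damping is needed and the factor $1+L$ disappears [16, 18]. Gram fields lie at the opposite extreme.

### 2.3. Parallel Complexity

We call an algorithm *fast parallel* if it is a family of Boolean circuits of polylogarithmic depth and quasi-polynomial size, generated in polylogarithmic space. This covers polylogarithmically many rounds of message passing, line search and matrix inversion. Fast parallel computation is equivalent to computation in polylogarithmic space [7].

Circuit evaluation is $\mathsf P$-complete [17]. A fast parallel algorithm for it would put $\mathsf P$ in polylogarithmic space, which by padding gives $\mathsf{EXP}=\mathsf{PSPACE}$.

**Earlier lower bounds.** Finding a locally optimal unweighted cut is $\mathsf P$-complete [23], and it needs many rounds in the distributed model [3]. Stationary points of quadratic programs and equilibria of network coordination games are $\mathsf{CLS}$-complete [1, 10]. These results concern nonconvex objectives and constrain every variable. Their reductions are not designed to tolerate a constant fraction of wrong variables, which is enough to overwrite whole layers of a simulated circuit.

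For convex problems, there are lower bounds in the oracle model [20], and approximate linear programming is $\mathsf P$-hard [24]. Closest to our work, Kalai, Raz and Regev [14] used no-signaling proofs [15] and quasi-polynomial reductions to show that approximate linear programming stays hard over a fixed polytope. There, a solution must still obey every constraint.

**Borrowed ideas.** Encoding a computation by low-degree polynomials comes from interactive proofs [11, 15]. Our reversible use of registers follows Ben-Or and Cleve [5], and the interpolation step is in the spirit of Cook and Mertz [9]. The heavy-tailed vectors of Section 3.3 descend from stable embeddings [12, 13] and precision sampling [2]. Section 3.5 combines multiplicative steps, as in positive linear programming [19], with a logarithmic barrier, as in [25].

## 3. Method

Our main result is the following reduction.

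**Theorem 1.** *Given a circuit with $n$ gates and fixed inputs, one can construct, deterministically and in polylogarithmic space, a Gram field with $N=n^{O(\log n)}$ variables and $\frac1N\sum_i|b_i|\le456$ that has the following property. Every $m\in[-1,1]^N$ with $\rho(m)\le1/100$ satisfies*
$$\frac1N\sum_ib_im_i\le6\ \text{ if the circuit outputs }1,\qquad \frac1N\sum_ib_im_i\ge20\ \text{ if it outputs }0.$$

Polylogarithmic-space computations are closed under composition, even when the intermediate outputs have quasi-polynomial length. This gives the announced consequence.

**Corollary 2.** *Suppose that a fast parallel algorithm finds a point with $\rho\le1/100$ in every Gram field with $\frac1N\sum_i|b_i|\le456$. Then every problem in $\mathsf P$ can be solved in polylogarithmic space, and $\mathsf{EXP}=\mathsf{PSPACE}$.*

In the same way, a randomized fast parallel algorithm for this task would give one for every problem in $\mathsf P$.

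The reduction does not assign gates to variables. It first encodes the output of the circuit in the length of the shortest vector of an affine space. It then spreads this length over the variables so evenly that no 1% of them can outweigh the rest. Throughout, $\|\cdot\|$ denotes the $\ell_{4/3}$ norm. Our first step needs an exponent below $3/2$, and our second needs one above $1$.

### 3.1. Evaluating a Circuit Along Lines

We may assume that the circuit has wires $w_0=0$ and $w_c=\mathrm{NAND}(w_{c'},w_{c''})$ for $1\le c\le n$, where $c',c''<c$. Its output is $w_n$. Let $d=\lceil\log_2(n+1)\rceil$, and identify wire indices with points of $\{0,1\}^d$.

Let $\mathbb F$ be a field of prime order $p>d+2$. A *state* is a pair $G=(g,h)$ of multilinear polynomials on $\mathbb F^d$. Its restriction $G|_\lambda$ to an axis-parallel line $\lambda$, parametrized by the varying coordinate, belongs to the set $\mathcal A$ of the $p^4$ affine maps $\mathbb F\to\mathbb F^2$.

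A *step* consists of an axis and, for each line $\lambda$ parallel to it, a permutation of $\mathcal A$.

**Lemma 3.** *One can construct, in polylogarithmic space when $p=n^{O(1)}$, a sequence of $T=O(nd^2)$ steps with axes $j_t$ and permutations $\pi_{t,\lambda}$ such that*
$$G_0=(0,0),\qquad G_t|_\lambda=\pi_{t,\lambda}\big(G_{t-1}|_\lambda\big)$$
*defines a sequence of states, and the second component of $G_T$ is the constant $w_n$. The number $T$ does not depend on $p$.*

The permutations can be written down without evaluating the circuit. The states $G_t$ appear only in the analysis.

### 3.2. From the Circuit to a Short Vector

Take $p$ to be the least prime above $2(200T)^4$. Introduce a real unknown $\tau$, and a real unknown $x(t,\lambda,\ell)$ for every step $t$, every line $\lambda$ parallel to axis $j_t$, and every $\ell\in\mathcal A$.

For $z\in\mathbb F^d$ and $u\in\mathbb F^2$, let $\lambda$ be the line of step $t$ through $z$, and put
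$$\mathrm{in}_t(z,u)=\sum_{\ell:\ \ell(z_{j_t})=u}x(t,\lambda,\ell),\qquad
\mathrm{out}_t(z,u)=\sum_{\ell:\ (\pi_{t,\lambda}\ell)(z_{j_t})=u}x(t,\lambda,\ell).$$
For all $z$ and $u$, we impose the linear equations
$$\begin{aligned}
\mathrm{in}_1(z,u)&=\tau\,\mathbf 1[u=(0,0)],\\
\mathrm{in}_{t+1}(z,u)&=\mathrm{out}_t(z,u)&&(1\le t<T),\\
\mathrm{out}_T(z,u)&=0&&(u_2\ne1).
\end{aligned} \tag{3}$$

Let $B=Tp^{d-1}$ be the number of pairs $(t,\lambda)$. Put $M=\lceil B^{3/4}\rceil$ and $D=1+Bp^4$, and define
$$V=\{(-100\tau,\ x/M):(\tau,x)\text{ solves (3)}\}\subseteq\mathbb R^D,\qquad y^0=(100,0,\dots,0).$$

**Lemma 4.** *If $w_n=1$, some $y^\ast\in y^0+V$ has $\|y^\ast\|\le1$. If $w_n=0$, every $y\in y^0+V$ has $\|y\|\ge84$.*

Intuitively, $x$ is a signed flow through guesses about the computation. A wrong affine map is right at no more than one point of its line, and a permutation sends wrong maps to wrong maps. Flow can therefore leak between right and wrong guesses only at rate $1/p$, in either direction. Reaching a false output requires a very large flow.

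### 3.3. Spreading the Norm over Many Variables

Let $r$ be the least prime above $10^8D$. Draw $\alpha,\beta$ uniformly modulo $r$, and draw a uniform bit string $\iota$ of length $\lceil\log_2(D+1)\rceil$, all independently. For $1\le j\le D$, define:

- $u_j\in\{1,\dots,r\}$, the representative of $\alpha+\beta j$ modulo $r$;
- $\epsilon_j=(-1)^{\langle\iota,j\rangle}$, with $j$ written in binary;
- $\omega_j$, the number $(r/u_j)^{3/4}$ rounded down to a multiple of $10^{-3}$.

Set $\sigma=(\epsilon_j\omega_j)_{j\le D}$. This vector is uniform on an explicit list $\mathcal S$ of $O(D^3)$ vectors, one for each choice of $(\alpha,\beta,\iota)$.

**Lemma 5.** *For every $y\in\mathbb R^D$ and every $\delta\in(0,1]$:*

*(i) $\mathbf E|\langle\sigma,y\rangle|\ge3.15\,\|y\|$.*

*(ii) If $v\in[0,1]$ is any random variable defined jointly with $\sigma$, and $\mathbf Ev\le\delta$, then*
$$\mathbf E\big[v\,|\langle\sigma,y\rangle|\big]\le4.56\,\delta^{1/4}\|y\|.$$

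At $\delta=1/100$, the bound in (ii) is less than half of that in (i). For every $y\neq0$, any 1% of the list thus carries less than half of the total of $|\langle\sigma,y\rangle|$.

### 3.4. The Random Field

Let $\Pi$ be the orthogonal projection onto $V$, and let $A=2rD$. Form $\sigma_1,\dots,\sigma_N$ by repeating each entry of $\mathcal S$ exactly $10^5A^2$ times. The field of Theorem 1 is (1) with
$$a_i=\Pi\sigma_i/A,\qquad b_i=\langle\sigma_i,y^0\rangle. \tag{4}$$

Every $m$ determines a point
$$y=y^0-A^{-2}\,\Pi\sum_jm_j\sigma_j\ \in\ y^0+V, \tag{5}$$
and the mean-field update becomes
$$m_i^\star=\tanh\big(\langle\sigma_i,y\rangle+\|a_i\|_2^2\,m_i\big). \tag{6}$$

The equations (3) are built into the couplings, so wrong variables cannot violate them. They can only move $y$ within $y^0+V$. The variables that obey (6) pull $y$ toward a short vector, and by Lemma 5 they prevail.

### 3.5. Weakly Frustrated Fields

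In (4), couplings of both signs cancel to high precision. We now show that strong potentials are harmless when no such cancellation is needed.

Consider any field of order $k$ with nonnegative potentials, and a labeling $X^0$. Put
$$W=\frac1N\sum_c\max\psi_c,\qquad \varphi=\frac1N\,E(X^0).$$
Each potential can be shifted to have minimum zero. Then $W$ measures the strength of the potentials, and the *frustration* $\varphi$ measures how far $X^0$ is from minimizing them all.

Given $\delta\in(0,1)$, set
$$\Gamma=1+\varphi+\log K,\quad \nu=\frac{\delta}{2k(1+W)},\quad \mu=\frac{\delta^2}{2K\log(K/\nu)},\quad \eta=\frac{\delta\mu}{24k^2\Gamma}.$$
Start from $q^0_{i,l}=(1-\nu)\mathbf 1[l=X_i^0]+\nu/K$. In each round, all variables simultaneously compute
$$\begin{aligned}
g_{i,l}&=\theta^\star_{i,l}+\log q_{i,l}-\mu/q_{i,l},\\
s_{i,l}&=\operatorname{sign}\big(g_{i,l}-\langle q_i,g_i\rangle\big),\\
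q_{i,l}&\leftarrow q_{i,l}\Big(1-\frac\eta2\big(s_{i,l}-\langle q_i,s_i\rangle\big)\Big).
\end{aligned} \tag{7}$$
A round costs one ordinary parallel mean-field evaluation.

**Theorem 6.** *Within*
$$\frac{192k^2\Gamma^2}{(\delta\mu)^2}=O\!\left(\frac{k^2K^2\Gamma^2}{\delta^6}\log^2\frac{2kK(1+W)}{\delta}\right)$$
*rounds, update (7) reaches a point with $\rho(q)\le\delta$ and $\mathcal F(q)\le E(X^0)+\delta N$.*

Intuitively, a small relative change of $q$ changes each nonnegative term of $\mathcal E$ by a small relative amount. The relevant curvature is then the current energy instead of $L$. The term $\mu/q_{i,l}$ lets an unlikely label recover when it becomes favorable.

## 4. Comparative Results

### 4.1. The Sequential Baseline

The fields of Theorem 1 have no spurious local minima, and `SWEEP` converges on them at a rate independent of $N$ and $L$. The argument is the usual one for random coordinate descent [21].

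**Proposition 7.** *The free energy of a Gram field is $\frac34$-strongly convex in $m$. After $S$ sweeps from $m=0$,*
$$\mathbf E[\mathcal F-\min\mathcal F]\le e^{-2S/3}\Big(\sum_i|b_i|+\frac N8\Big).$$
*If $\frac1N\sum_i|b_i|\le456$, a uniformly random iterate of the thirtieth sweep has $\rho\le1/100$ with probability at least $0.99$.*

The table lists the parallel rounds needed to reach residual $1/100$, for fixed $k$ and $K$. In every row $\Delta=O(N)$, so $O(1)$ sweeps suffice.

| Fields | Parallel rounds | Source |
|---|---|---|
| Pairwise, concave | $O(1)$ | [16, 18] |
| Pairwise, general | $O(1+L)$ | [18] |
| Any fixed order, $\varphi=O(1)$ | $O(\log^2(2+W))$ | Theorem 6 |
| Gram fields | not polylogarithmic, unless $\mathsf{EXP}=\mathsf{PSPACE}$ | Corollary 2 |

The third row includes models with bounded unary terms and arbitrarily strong Potts, exclusion or co-occurrence penalties that vanish on the all-background labeling. In the hard fields, $L$, $W$ and $\varphi$ are at most polynomial in $N$. Under the same assumption, the dependence on $L$ in the second row cannot be made polylogarithmic, and neither can the dependence on $\varphi$ in Theorem 6.

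### 4.2. Other Stopping Criteria

The hardness does not depend on our choice of the residual.

**Corollary 8.** *Let $m^\circ$ minimize $\mathcal F$. There is an absolute constant $c>0$ such that Corollary 2 remains true when $\rho\le1/100$ is replaced by any one of*
$$\sum_i\kappa_i\le cN,\qquad \|m-m^\circ\|_1\le cN,\qquad \mathcal F(m)-\mathcal F(m^\circ)\le cN.$$

## 5. Discussion and Future Work

Damping makes parallel mean-field inference converge for all potentials. We have shown that, unless $\mathsf{EXP}=\mathsf{PSPACE}$, no scheme makes it converge in polylogarithmic depth whenever a few sweeps do. This remains true for a strongly convex objective and a loose stopping criterion. A useful parallel guarantee must therefore rely on structure in the model, such as concavity or low frustration.

The hard fields are dense worst-case constructions. Our reduction has quasi-polynomial size, so it gives neither $\mathsf P$-completeness under logarithmic-space reductions nor a lower bound polynomial in $L$. The constant $1/100$ is also not optimized. Since $m=0$ always has residual at most $1/2$, it would be interesting to locate the threshold between these two values.

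## Supplementary Material

### A. Proof of Lemma 3

We first implement, for a given $a\in\{0,1\}^d$, the operation
$$\mathrm{Read}(a):\ (g,h)\mapsto\big(g,\ h+g(a)\big).$$

Let $S_j$ be the operator that substitutes $a_j$ for $z_j$. It acts separately on each line parallel to axis $j$, and it is idempotent. For $e\in\{1,\dots,d+1\}$, both $e$ and $e+1$ are nonzero in $\mathbb F$, so $S_j+eI$ is invertible. Hence $(g,h)\mapsto((S_j+eI)g,h)$ and its inverse are steps. So is $(g,h)\mapsto(g,h+\gamma g)$ for any $\gamma\in\mathbb F$. All of these preserve multilinearity.

The operator $U(e)=\prod_j(S_j+eI)$ is a polynomial of degree $d$ in $e$, and $U(0)g$ is the constant $g(a)$. Lagrange interpolation gives $\gamma_1,\dots,\gamma_{d+1}\in\mathbb F$ with
$$U(0)=\sum_{e=1}^{d+1}\gamma_eU(e).$$
For each $e$ in turn, apply $U(e)$ to the first component, add $\gamma_e$ times the first component to the second, and undo $U(e)$. This performs $\mathrm{Read}(a)$ in $(d+1)(2d+1)$ steps. Negating the $\gamma_e$ gives its inverse.

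We now process the gates in order. Before gate $c$, we maintain that $h=0$, that $g(a)=w_a$ for $a<c$, and that $g$ vanishes at the other Boolean points. This holds initially because $w_0=0$. Let $\chi_c$ be the multilinear polynomial equal to $1$ at $c$ and to $0$ at the other Boolean points.

1. Apply $\mathrm{Read}(c')$ and $\mathrm{Read}(c'')$. Now $h$ is the constant $w_{c'}+w_{c''}$.
2. On each line $\lambda$ parallel to the first axis, apply the permutation that fixes $(\ell_1,\ell_2)$ if $\ell_2$ is the constant $2$, and otherwise sends it to $(\ell_1+\chi_c|_\lambda,\ell_2)$. This adds $w_c\chi_c$ to $g$.
3. Apply the inverses of the two reads. Since $g(c')$ and $g(c'')$ have not changed, $h$ returns to $0$.

This restores the invariant. We finish with $\mathrm{Read}(n)$. The total number of steps is $T=(4n+1)(d+1)(2d+1)+n$. Each permutation is computed from the wiring by arithmetic on $O(d)$ field elements. ∎

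### B. Proof of Lemma 4

Write $\ell^\ast_{t,\lambda}=G_{t-1}|_\lambda$.

Suppose that $w_n=1$. Take $\tau=1$ and $x(t,\lambda,\ell)=\mathbf 1[\ell=\ell^\ast_{t,\lambda}]$. Then
$$\mathrm{in}_t(z,u)=\mathbf 1[u=G_{t-1}(z)],\qquad \mathrm{out}_t(z,u)=\mathbf 1[u=G_t(z)],$$
so (3) holds. The point $y^\ast=(0,x/M)$ lies in $y^0+V$ and has norm $B^{3/4}/M\le1$.

Suppose that $w_n=0$, and let $(\tau,x)$ be any real solution of (3). Put $f_0=\tau$ and
$$f_t=p^{-d}\sum_z\mathrm{out}_t\big(z,G_t(z)\big)\qquad(1\le t\le T).$$
By (3), we have $f_T=0$ and $f_{t-1}=p^{-d}\sum_z\mathrm{in}_t(z,G_{t-1}(z))$.

Let $\mathrm{agr}(\ell,\ell')$ be the fraction of points of $\mathbb F$ at which $\ell$ and $\ell'$ coincide. Grouping the points $z$ into lines gives
$$f_t-f_{t-1}=p^{1-d}\sum_{\lambda,\ell}x(t,\lambda,\ell)\,\zeta(t,\lambda,\ell),$$
where
$$\zeta(t,\lambda,\ell)=\mathrm{agr}\big(\pi_{t,\lambda}\ell,\ \pi_{t,\lambda}\ell^\ast_{t,\lambda}\big)-\mathrm{agr}\big(\ell,\ell^\ast_{t,\lambda}\big).$$

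If $\ell=\ell^\ast_{t,\lambda}$, both terms equal $1$. Otherwise both belong to $\{0,1/p\}$, because $\pi_{t,\lambda}$ is injective and distinct affine maps agree at most once. Thus $|\zeta|\le1/p$.

A given affine map agrees somewhere with at most $p\cdot p^2$ others. For each $(t,\lambda)$, at most $2p^3$ entries of $\zeta$ are therefore nonzero, and $\|\zeta\|_4^4\le2B/p$.

Summing over $t$ and applying Hölder's inequality gives
$$|\tau|\,\frac BT=|\langle x,\zeta\rangle|\le\|x\|\,(2B/p)^{1/4}.$$
By the choice of $p$, we obtain $\|x\|\ge200|\tau|B^{3/4}\ge100|\tau|M$. The corresponding point $y=(100(1-\tau),x/M)$ satisfies
$$\|y\|\ge100\big(|1-\tau|^{4/3}+|\tau|^{4/3}\big)^{3/4}\ge100\cdot2^{-1/4}>84.\qquad∎$$

### C. Proof of Lemma 5

By homogeneity, assume that $\|y\|=1$. The $u_j$ are uniform and pairwise independent. The signs are independent of them and satisfy $\mathbf E\,\epsilon_i\epsilon_j=\mathbf 1[i=j]$.

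Put $Y_j=(r/u_j)^{3/4}|y_j|$, so that $0.999\,Y_j\le\omega_j|y_j|\le Y_j$. Let $\Theta(s)=\sum_j\Pr(Y_j>s)$. The event $Y_j>s$ is the event $u_j<r(|y_j|/s)^{4/3}$. Since $\sum_j|y_j|^{4/3}=1$ and $D/r\le10^{-8}$,
$$\Theta(s)\le s^{-4/3}\quad(s>0),\qquad \Theta(s)\ge s^{-4/3}-10^{-8}\quad(s\ge1). \tag{8}$$

*(i)* Condition on $(\alpha,\beta)$. For every $j$,
$$\mathbf E_\iota|\langle\sigma,y\rangle|\ge\big|\mathbf E_\iota\,\epsilon_j\langle\sigma,y\rangle\big|=\omega_j|y_j|.$$
Hence $\mathbf E|\langle\sigma,y\rangle|\ge0.999\,\mathbf E\max_jY_j$.

For $s\ge1$, Bonferroni's inequality, pairwise independence and (8) give
$$\Pr\big(\max_jY_j>s\big)\ge\Theta(s)-\tfrac12\Theta(s)^2\ge s^{-4/3}-\tfrac12s^{-8/3}-10^{-8}.$$
For $s<1$, the probability is at least $\frac12-10^{-8}$ by monotonicity. Integrating over $[0,10^6]$ yields
$$\mathbf E\max_jY_j\ge0.5+2.97-0.3-0.01=3.16.$$
This proves (i), since $0.999\cdot3.16>3.15$.

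*(ii)* For $t>0$, write $\langle\sigma,y\rangle=Z_1+Z_2$ with
$$Z_1=\sum_j\epsilon_j\operatorname{sign}(y_j)\min(\omega_j|y_j|,t).$$
Then $|Z_2|\le\sum_j(Y_j-t)_+$. By orthogonality of the signs and (8),
$$\mathbf EZ_1^2\le\int_0^t2s\,\Theta(s)\,ds\le3t^{2/3},\qquad \mathbf E|Z_2|\le\int_t^\infty\Theta(s)\,ds\le3t^{-1/3}.$$
Since $\mathbf Ev^2\le\delta$, the Cauchy–Schwarz inequality gives
$$\mathbf E\big[v|\langle\sigma,y\rangle|\big]\le\sqrt{3\delta}\,t^{1/3}+3t^{-1/3}.$$
At $t=(3/\delta)^{3/4}$, the right side equals $2\cdot3^{3/4}\delta^{1/4}\le4.56\,\delta^{1/4}$. ∎

### D. Proof of Theorem 1

**Size and construction.** We have $p=n^{O(1)}$ and $d=O(\log n)$. Hence $D=n^{O(\log n)}$, and $N=D^{O(1)}$.

Since $\|\sigma_i\|_2\le r^{3/4}\sqrt D\le A/2$, equation (4) defines a Gram field. For a uniform index $i$, the vector $\sigma_i$ has the law of $\sigma$. Lemma 5(ii) with $v=1$ gives $\frac1N\sum_i|b_i|\le4.56\|y^0\|=456$.

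The primes, the list $\mathcal S$ and an integer matrix $C$ with $\ker C=V$ can be generated in space polylogarithmic in $D$, directly from their definitions. Write the characteristic polynomial of $C^{\top}C$ as $s^e\phi(s)$, with $\phi(0)\ne0$. Diagonalizing $C^\top C$ shows that
$$\Pi=\phi(C^\top C)/\phi(0).$$
Characteristic polynomials and powers of integer matrices have uniform circuits of polylogarithmic depth [6], so they are computable in polylogarithmic space [7]. As $\log D=O(\log^2n)$, the field is computable in space polylogarithmic in $n$. Its description has length $N^{O(1)}$.

**A consequence of a small residual.** Let $\rho(m)\le1/100$, and define $y$ by (5). Consider the linear functional
$$\Psi(z)=\frac1N\sum_im_i\langle\sigma_i,z\rangle .$$
The quantity in the theorem is $\Psi(y^0)$. Put $\gamma=A^2/N\le10^{-5}$. By (5),
$$\Psi(z)=\gamma\,\langle y^0-y,\ z\rangle\qquad\text{for all }z\in V. \tag{9}$$

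Let $\xi_i=\langle\sigma_i,y\rangle$. From (6), $\|a_i\|_2^2\le\frac14$ and $1-\tanh s\le2e^{-2s}$, we get
$$m_i^\star\xi_i\ge|\xi_i|\tanh\big(|\xi_i|-\tfrac14\big)\ge|\xi_i|-2|\xi_i|e^{1/2-2|\xi_i|}\ge|\xi_i|-1.$$
The numbers $v_i=|m_i-m_i^\star|/2$ lie in $[0,1]$ and have average at most $1/100$. Both parts of Lemma 5 now give
$$\Psi(y)\ge\frac1N\sum_i\big(|\xi_i|-1-2v_i|\xi_i|\big)\ge(3.15-2\cdot1.45)\|y\|-1=\tfrac14\|y\|-1.$$

Put $t=\sqrt\gamma\,\|y^0-y\|_2$. Applying (9) to $z=y^0-y$ yields
$$\Psi(y^0)=\Psi(y)+t^2\ \ge\ \tfrac14\|y\|-1+t^2. \tag{10}$$

**Output 0.** Lemma 4 gives $\|y\|\ge84$, so $\Psi(y^0)\ge20$ by (10).

**Output 1.** Let $y^\ast$ be as in Lemma 4. Lemma 5(ii) with $v=1$ gives $\Psi(y^\ast)\le5$. We also have $\|y^0-y^\ast\|_2\le101$, since $\|y^\ast\|_2\le\|y^\ast\|\le1$. Applying (9) to $z=y^0-y^\ast$ yields
$$\Psi(y^0)\le5+101\sqrt\gamma\,t\le5+t/3.$$
Together with (10), this gives $t^2\le6+t/3$. Hence $t<3$ and $\Psi(y^0)\le6$. ∎

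### E. Proof of Theorem 6

We use the potential
$$\Phi(q)=\mathcal F(q)-\mu\sum_{i,l}\log q_{i,l}.$$

**Initialization.** Under $q^0$, a clique differs from $X^0$ with probability at most $k\nu$. Hence $\mathcal E(q^0)\le E(X^0)+k\nu WN\le E(X^0)+\delta N/2$. The barrier contributes at most $\mu KN\log(K/\nu)=\delta^2N/2$, and the entropy term is nonpositive. Thus $\Phi(q^0)\le E(X^0)+\delta N$.

We also have $\Phi\ge\mathcal F\ge\mathcal E-N\log K$ and $\mathcal E\ge0$. Every $q$ with $\Phi(q)\le\Phi(q^0)$ therefore satisfies
$$\mathcal F(q)\le E(X^0)+\delta N,\qquad \mathcal E(q)\le\Gamma N,\qquad \Phi(q^0)-\Phi(q)\le\Gamma N. \tag{11}$$

**One round.** Suppose that $\Phi(q)\le\Phi(q^0)$. Write (7) as $q'_{i,l}=q_{i,l}(1+h_{i,l})$. Then $|h_{i,l}|\le\eta\le1/(2k)$ and $\sum_lq_{i,l}h_{i,l}=0$, so each $q'_i$ is a positive probability vector.

Each monomial of $\mathcal E$ has at most $k$ factors. It is multiplied by
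$$\prod(1+h)\le\exp\Big(\sum h\Big)\le1+\sum h+k^2\eta^2.$$
All coefficients are nonnegative, so
$$\mathcal E(q')\le\mathcal E(q)+\langle\theta^\star,q'-q\rangle+k^2\eta^2\mathcal E(q).$$

For $|h|\le\frac12$, both $(1+h)\log(1+h)-h$ and $h-\log(1+h)$ are at most $h^2$. These bounds control the entropy and the barrier. With (11), they give
$$\Phi(q')\le\Phi(q)+\sum_{i,l}q_{i,l}\,g_{i,l}\,h_{i,l}+\eta^2(k^2\Gamma+1+\mu K)N.$$

Put $R_i=\sum_lq_{i,l}\,|g_{i,l}-\langle q_i,g_i\rangle|$. By (7), the middle sum equals $-\frac\eta2\sum_iR_i$. The last term is at most $3k^2\Gamma\eta^2N=\eta\delta\mu N/8$.

As long as $\sum_iR_i>\delta\mu N/2$, each round thus lowers $\Phi$ by more than $\eta\delta\mu N/8$. By (11), within $8\Gamma/(\eta\delta\mu)=192k^2\Gamma^2/(\delta\mu)^2$ rounds we reach a point that satisfies (11) and has $\sum_iR_i\le\delta\mu N/2$.

**The residual.** At this point, all but $\delta N/2$ variables have $R_i\le\mu$. Fix such a variable, and put $f_l=\theta^\star_{i,l}+\log q_{i,l}$ and $\bar f=\langle q_i,f\rangle$. Then $\langle q_i,g_i\rangle=\bar f-\mu K$, so for every label $l$,
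$$q_{i,l}(f_l-\bar f+\mu K)-\mu=q_{i,l}\big(g_{i,l}-\langle q_i,g_i\rangle\big)\ge-\mu .$$
It follows that $f_l\ge\bar f-\mu K$ for every $l$, and hence
$$\kappa_i=\bar f+\log\sum_lq_{i,l}e^{-f_l}\le\mu K\le\delta^2/2.$$
Pinsker's inequality gives $\|q_i-q_i^\star\|_{\rm TV}\le\delta/2$. The remaining variables add at most $\delta/2$ to $\rho$. ∎

### F. Proofs of Proposition 7 and Corollary 8

**Proposition 7.** The Hessian of $\mathcal F$ is $J+\operatorname{diag}\big(1/(1-m_i^2)\big)\succeq\frac34I$.

Fix $m$, and let $m'$ be any other point, with factors $q'_i$. Put $\kappa_i'=\mathrm{KL}(q_i'\|q_i^\star)$, where $q^\star$ is computed at $m$. Expanding the quadratic energy gives
$$\mathcal F(m')-\mathcal F(m)=\sum_i(\kappa_i'-\kappa_i)+\tfrac12(m'-m)^\top J(m'-m).$$
By Pinsker's inequality,
$$(m_i'-m_i)^2\le2(m_i'-m_i^\star)^2+2(m_i-m_i^\star)^2\le4\kappa_i'+4\kappa_i.$$
Since $J\succeq-\frac14I$, we obtain $\mathcal F(m)-\min\mathcal F\le\frac32\sum_i\kappa_i$.

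A random update lowers $\mathcal F$ by $\frac1N\sum_i\kappa_i$ in expectation. It therefore multiplies the expected gap by at most $1-\frac2{3N}$. The entropy is largest at $m=0$, so the initial gap is at most $\sum_i|b_i|+N/8$. This proves the stated rate.

Under the bound on $b$, the expected gap after 29 sweeps is at most $457Ne^{-58/3}$. By (2), an update at $m$ lowers $\mathcal F$ by at least $2\rho(m)^2$ in expectation. The average of $\mathbf E\rho^2$ over the $N$ iterates at which the next $N$ updates are made is thus at most $\frac{457}2e^{-58/3}<10^{-6}$. Markov's inequality completes the proof. ∎

**Corollary 8.** For small $c$, the first criterion implies $\rho\le1/100$ by (2).

For the second, note that $\rho(m^\circ)=0$, so Theorem 1 applies to $m^\circ$. Lemma 5(ii) with $v_i=|m_i-m_i^\circ|/2$ gives
$$\Big|\frac1N\sum_ib_i(m_i-m_i^\circ)\Big|\le912\,\Big(\frac{\|m-m^\circ\|_1}{2N}\Big)^{1/4}.$$
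For small $c$ this is below $7$, and comparing $\frac1N\sum_ib_im_i$ with $13$ decides the output.

The third criterion reduces to the second, after decreasing $c$, because strong convexity gives
$$\mathcal F(m)-\mathcal F(m^\circ)\ge\tfrac38\|m-m^\circ\|_2^2\ge\tfrac3{8N}\|m-m^\circ\|_1^2.\qquad∎$$
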